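# Maximizing Two-Way Partial AUC over Linear Combinations: A Polynomial-Time Algorithm and a Sharp Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-way partial AUC (two-way pAUC) is the area under the ROC curve inside the region FPR $\le p_0$, TPR $\ge q_0$. When $d$ markers are available, one wants the linear combination that maximizes it. This criterion has local maxima even for normal data, and existing methods search locally or minimize a surrogate loss. In this paper, the complexity of the global problem is determined for every region, assuming that each of the two populations is symmetric and log-concave. If $p_0\le 1/2\le q_0$, a combination within $\varepsilon$ of the global maximum is computed from data in time polynomial in $d$ and $1/\varepsilon$. For every other region except the full square, any statistical query algorithm has superpolynomial cost. The hard cases include the usual FPR pAUC. The algorithm rests on a trimmed version of the Meyer–Reisner convexity theorem, which reduces the problem to convex programs indexed by a bounded number of parameters.

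**Keywords**: ROC curve; Biomarker combination; Log-concave distribution; Floating body; Statistical query.

# 1 Introduction

A diagnostic test is useful only where its true positive rate (TPR) is high and its false positive rate (FPR) is low. Yang, Lu, Lyu and Hu (1) introduced two-way pAUC to measure performance in that region, and used it to choose between two given classifiers. Most studies offer many more than two. The breast cancer data in (1) contain 30 markers, and every linear combination of them is a candidate. The underlying question is therefore which combination is best in the region, and whether it can be found.

For two normal populations, the admissible linear rules (2) and the combination with the largest full AUC (3) are explicit. For partial areas, the literature offers grid searches, iterative schemes under normality, and kernel smoothing (4; 5; 6). Local maxima are a recognized obstacle there. For two-way pAUC, the convergence guarantees in (7; 8) and the framework in (9) concern surrogate losses, and the second restriction is treated as an additional difficulty. Agnostic learning under log-concave marginals (10; 11) concerns a different criterion, the misclassification rate. To our knowledge, no algorithm polynomial in both dimension and accuracy has been shown to maximize a partial AUC over a nonparametric class of non-elliptical populations.

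In this paper, we give such an algorithm for all symmetric log-concave populations, and we show that it is the two-way restriction that makes it possible. The problem is solvable in polynomial time when the region lies in the upper left quadrant of the ROC square. It is hard, in the statistical query model, when the region leaves that quadrant and is not the whole square. This gives a computational reason to prefer two-way pAUC to FPR pAUC.

Our starting point is the theorem of Meyer and Reisner (12), extended to log-concave measures in (13; 14), that upper quantiles of projections of a symmetric log-concave vector are convex in the direction. That theorem handles a single operating point, and also the full AUC. It does not handle a partial area. The main new step is a quantitative form of it, from which we derive convexity properties of trimmed areas. The lower bound uses the hidden-direction method of (15), together with duality for polynomial approximation as in (16).

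Section 2 describes the geometry of the problem. Section 3 constructs the algorithm, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

# 2 Geometric representation

Let $\mathbf X=\mu_1+\xi$ and $\mathbf Y=\mu_0+\zeta$ be independent marker vectors in $\mathbb R^d$ from diseased and non-diseased subjects, where $\xi$ and $\zeta$ are symmetric about $0$. Put $\mu=\mu_1-\mu_0$. For $0<p_0\le1$, $0\le q_0<1$ and $w\ne0$, the two-way pAUC of the score $w^\top x$ is
$$U(w)=\int_0^{p_0}\{ROC_w(p)-q_0\}_+\,dp .$$
The choice $q_0=0$ gives FPR pAUC on $[0,p_0]$. The choice $p_0=1$ gives TPR pAUC, and both together give the full AUC.

Write $\alpha=1-q_0$ and $\beta=p_0$. Let $a_w(u)$ and $b_w(v)$ be the upper $u$-quantile of $w^\top\xi$ and the upper $v$-quantile of $w^\top\zeta$, and put $h_w(u,v)=a_w(u)+b_w(v)$. Some threshold has TPR $\ge1-u$ and FPR $\le v$ exactly when $h_w(u,v)\le w^\top\mu$. Hence, with $|\cdot|$ denoting area,
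$$U(w)=\big|\{(u,v)\in(0,\alpha)\times(0,\beta):\ h_w(u,v)\le w^\top\mu\}\big|. \tag{2.1}$$

**Scenario 1:** For $u,v\le1/2$, the function $h_w(u,v)$ is convex in $w$, but $U$ need not be unimodal. Take $\xi=(Z_1,0)$ and $\zeta=(0,Z_2)$ with standard normal $Z_1,Z_2$. Let $\mu=(\delta,\delta)$ and $p_0=q_0=1/2$. Then $U(1,0)=U(0,1)=\{\Phi(\delta)-1/2\}/2$, whereas $U(1,1)\le\delta^2/\pi$. The direction $(1,1)$ maximizes the full AUC, yet it attains a vanishing fraction of the best two-way pAUC as $\delta\to0$. The same holds after adding sufficiently small nondegenerate normal noise.

**Scenario 2:** For $u>1/2$, the function $a_w(u)=-a_w(1-u)$ is concave in $w$. A region that reaches below TPR $=1/2$ therefore rewards dispersion among diseased subjects. The best combination can then be a single non-normal direction hidden among normal ones.

# 3 Methodology

## 3.1 Templates

A *template* $T$ of length $J$ consists of nodes $(x_j,u_j,v_j)$, $0\le j\le J$, and levels $\nu_1,\dots,\nu_J\in[0,1]$, where
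$$0<x_0\le\dots\le x_J<1,\qquad 0<u_0\le\dots\le u_J<\tfrac12,\qquad \tfrac12>v_0\ge\dots\ge v_J>0 .$$
A node specifies a threshold and the two error rates required there. A level specifies how much area may be lost between consecutive nodes.

Let $r_j(w)$ be the upper $\nu_j$-quantile of $h_w(u,v)$ when $(u,v)$ is uniform on the cell $R_j=[u_{j-1},u_j]\times[v_j,v_{j-1}]$. Define
$$\rho_T(w)=\max\Big\{\max_j\frac{a_w(u_j)}{1-x_j},\ \max_j\frac{b_w(v_j)}{x_j},\ \max_j r_j(w)\Big\}. \tag{3.1}$$
This function is even and positively homogeneous.

## 3.2 The algorithm

Let $J_0$ be the universal constant of Theorem 4.1. The group sample size $n$ and the inverse mesh $1/\delta$ are sufficiently large fixed polynomials in $d/\varepsilon$.

1. Use a pilot sample to change coordinates so that $\frac12I\preceq\operatorname{Cov}\mathbf X+\operatorname{Cov}\mathbf Y\preceq2I$. Add independent $N(0,\varepsilon^2I)$ noise to all further observations.
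2. Draw $n$ observations from each group. Form $\hat\mu$ from the sample means, and form $\hat\rho_T$ from the empirical quantiles of the centered projections.
3. For every template of length at most $J_0$ whose entries are multiples of $\delta$, apply the convex minimization routine of Lemma S.1.5 to $\hat\rho_T(w)-(1+\varepsilon)w^\top\hat\mu$ on the unit ball.
4. Among the nonzero outputs and $\pm\hat\mu$, return the vector with the largest empirical two-way pAUC.

**Remark 3.1.** Nodes alone approximate a curve by a staircase, so accuracy $\varepsilon$ needs order $1/\varepsilon$ nodes and an exponential search. The terms $r_j$ allow a bounded number of nodes. The difficulty is to prove that these terms preserve convexity.

# 4 Main Theorems

**Assumption 4.1.** *The vectors $\xi$ and $\zeta$ have even log-concave densities.*

The two densities are unknown and need not be related. Examples are normal laws with arbitrary covariances, uniform laws on symmetric convex bodies, and invertible linear images of independent Laplace or logistic variables.

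**Assumption 4.2.** *Each of $\xi,\zeta$ is the sum of a symmetric log-concave vector and an independent nondegenerate centered normal vector.*

The second assumption is needed only for the structural theorem below. Step 1 of the algorithm enforces it.

**Theorem 4.1.** *There is a universal integer $J_0$ with the following property. Suppose Assumption 4.2 holds. Let $R\subset(0,1/2)^2$ be a closed axis-parallel rectangle, and put $S(w)=\{(u,v)\in R:h_w(u,v)\le1\}$. For every $w^*\ne0$ with $S(w^*)\neq\emptyset$, there is a template $T$ of length at most $J_0$, with all $(u_j,v_j)\in R$, such that*

*(i) $\rho_T$ is a norm and $\rho_T(w^*)\le1$;*

*(ii) $|S(w)|\ge|S(w^*)|$ whenever $\rho_T(w)\le1$.*

In particular, if $w^*$ maximizes the area in $R$ and $w^{*\top}\mu=1$, then every minimizer of the norm $\rho_T$ on $\{w^\top\mu=1\}$ is a global maximizer. There is no approximation error, and the number of parameters depends neither on $d$ nor on the populations.

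**Theorem 4.2.** *Suppose Assumption 4.1 holds, and that $p_0\le1/2\le q_0$ or $(p_0,q_0)=(1,0)$. There is an algorithm that, given $\varepsilon\in(0,1/2)$, uses at most $(d/\varepsilon)^{C}$ observations and arithmetic operations and returns $\hat w$ such that*
$$U(\hat w)\ge\sup_{w\ne0}U(w)-\varepsilon$$
*with probability at least $0.9$. The constant $C$ is universal.*

The algorithm uses the data only through means, covariances and probabilities of half-spaces. The next theorem concerns all methods based on averages. A *statistical query* of tolerance $\tau$ (17) specifies a function $\phi$ with values in $[-1,1]$ and receives some number within $\tau$ of $\mathbb E\phi(\mathbf X,\mathbf Y)$. Queries may be adaptive and randomized. Answering one by a sample average takes order $\tau^{-2}$ observations.

**Theorem 4.3.** *Let $(p_0,q_0)$ be any pair not covered by Theorem 4.2. There is $c>0$, depending only on $(p_0,q_0)$, such that the following holds for $\varepsilon\le c$ and $d\ge1/c$. Suppose an algorithm makes at most $n_q$ statistical queries of tolerance $\tau$. Suppose also that, for all populations satisfying Assumption 4.1, it returns $\hat w$ with $U(\hat w)\ge\sup_wU(w)-\varepsilon$ with probability at least $1/2$. Then*
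$$n_q/\tau^2\ \ge\ c\,\min\big\{d^{\,c\,\varepsilon^{-1/40}},\ e^{c\sqrt d}\big\}.$$

The theorem covers every FPR pAUC on $[0,p_0]$ with $p_0<1$, and every TPR pAUC on $[q_0,1]$ with $q_0>0$. The obstacle is purely computational: for every region, the exact empirical maximizer is $\varepsilon$-optimal with $O(d/\varepsilon^2)$ observations (see Section S.3).

# 5 Discussion

Theorems 4.2 and 4.3 together cover all regions. Requiring sensitivity and specificity to be at least one half is a mild clinical condition. Within the symmetric log-concave model, it separates the tractable partial areas from the hard ones. Since the maximum found is global, the algorithm can also show that no linear combination of a panel reaches a required two-way pAUC, which a local search cannot do.

The results have three limits. First, our value of $J_0$, and hence the degree of the polynomial, is very large. Theorem 4.2 is a complexity result, and we have not evaluated the method numerically. We do not know whether $J_0=1$ suffices. Second, symmetry is used essentially in Lemma S.1.1. Third, Theorem 4.3 is unconditional for statistical query algorithms but is not an NP-hardness result. It concerns fixed regions, and does not address the variant of FPR pAUC in (1) whose lower limit moves with the curve.

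# Supplementary Material

Section S.1 contains the key lemmas. Sections S.2, S.3 and S.4 prove Theorems 4.1, 4.2 and 4.3.

We use the following standard facts (18; 19).

- Marginals and convolutions of log-concave functions are log-concave (Prékopa's theorem). In particular, a univariate log-concave law has a log-concave distribution function and a nondecreasing hazard rate.
- A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$. If it is even, its value at $0$ is at least $1/(\sqrt{12}\,\sigma)$.

Unless stated otherwise, $c$ and $C$ denote positive universal constants that may change from line to line.

## S.1 Key Lemmas

Assumption 4.2 holds in Lemmas S.1.1–S.1.4. The densities are then positive and smooth, with exponentially decaying derivatives, which justifies the differentiations below.

Fix $w\ne0$ and $z\in\mathbb R^d$. Let $f$ be the density of $w^\top\xi$. Let $m(x)$ and $\sigma^2(x)$ be the mean and variance of $z^\top\xi$ given $w^\top\xi=x$. For $x>0$ define
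$$\kappa=-f'/f,\qquad E=-(f\sigma^2)'/f,\qquad e=m'-m/x .$$
The function $\kappa$ is nonnegative and nondecreasing. The inequality $E\ge0$ is the infinitesimal form of the Meyer–Reisner theorem. We need the following stronger statement.

**Lemma S.1.1.** *With $C_0=1024$, for every $x>0$,*
$$e^2\le(\kappa+C_0/x)\,E .$$

*Proof.* If $z$ is parallel to $w$, both sides vanish. Otherwise let $\varphi(x,y)$ be the even log-concave density of $(w^\top\xi,z^\top\xi)$, and fix $x>0$. Adding a multiple of $w$ to $z$ changes neither side, and both sides are quadratic in $z$. We may therefore assume $m(x)=0$ and $\sigma^2(x)=1$. Multiply $\varphi$ by a constant so that $f(x)=1$. For real $k$,
$$Q(k):=-\partial_x\int(y-k)^2\varphi(x,y)\,dy=E+2ek+\kappa k^2 .$$
It suffices to prove $xQ(k)\ge-C_0k^2$ for all $k$, since the lemma is then the discriminant inequality. We use the following property of a differentiable log-concave function $\Psi$:
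$$\Psi(p')\ge\Psi(p)\ \Longrightarrow\ \nabla\Psi(p)^\top(p'-p)\ge0. \tag{S.1}$$

*Large $k$.* For a level $\lambda$ below the maximum of $\varphi(x,\cdot)$, write $\{y:\varphi(x,y)\ge\lambda\}=[l,r]$ and $m_\lambda=(l+r)/2$. Apply (S.1) to $\varphi$ with $p=(x,l)$, $p'=(-x,-r)$, and again with $l$ and $r$ exchanged. This gives $-x\varphi_x\ge m_\lambda\varphi_y$ at both endpoints. At a maximizer of $\varphi(x,\cdot)$, the choice $p'=-p$ gives $-x\varphi_x\ge0$. Multiply by $(y-k)^2$ and integrate, using $\lambda$ as the variable on each side of the maximum:
$$xQ(k)\ge\int m_\lambda\{(l-k)^2-(r-k)^2\}\,d\lambda=-2\int m_\lambda(m_\lambda-k)(r-l)\,d\lambda .$$
Here $\int m_\lambda(r-l)\,d\lambda=\int y\varphi\,dy=0$ and $\int m_\lambda^2(r-l)\,d\lambda\le\int y^2\varphi\,dy=1$. Hence $xQ(k)\ge-2$, which settles the case $|k|\ge1/16$.

*Small $k$.* The functions $V_\pm(x,k)=\int(y-k)_\pm^2\varphi(x,y)\,dy$ are jointly log-concave by Prékopa's theorem, and $V_+(-x,-k)=V_-(x,k)$. At $(x,k)$ put $P_\pm=\sqrt{V_\pm}$ and $I_\pm=\int(y-k)_\pm\varphi\,dy$. Then $\partial_kV_\pm=\mp2I_\pm$ and $I_--I_+=k$. Set
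$$D=P_+-P_-,\qquad k_1=DP_-/I_-,\qquad k_2=DP_+/I_+ .$$
By Minkowski's inequality, $\sqrt{V_\pm(x,\cdot)}$ is convex. Its tangent lines give $V_-(x,k+k_1)\ge P_+^2$ and $V_+(x,k+k_2)\ge P_-^2$. Apply (S.1) to $V_+$ with $p'=(-x,-k-k_1)$, and to $V_-$ with $p'=(-x,-k-k_2)$:
$$-x\,\partial_xV_+\ge-(2k+k_1)I_+,\qquad -x\,\partial_xV_-\ge(2k+k_2)I_- .$$
Add these and write $\gamma=I_-/I_+$:
$$xQ(k)\ge2k^2+\gamma D^2+DP_-(\gamma-1/\gamma)\ge-\frac{P_-^2(\gamma-1/\gamma)^2}{4\gamma}.$$
Since $\varphi(x,\cdot)\le1$, we have $\int|y|\varphi\,dy\ge1/4$, so $I_\pm\ge1/8$ at $k=0$. For $|k|\le1/16$ it follows that $I_\pm\ge1/16$, $\gamma\ge1/2$, $P_-^2\le2$, and
$$|\gamma-1/\gamma|=|k|(1/I_++1/I_-)\le32|k| .$$
Thus $xQ(k)\ge-1024k^2$. □

Next fix $u^\circ,v^\circ\in(0,1/2)$, and define the trimmed area
$$N(w)=\big|\{(u,v)\in[u^\circ,1)\times[v^\circ,1):\ h_w(u,v)>1\}\big|. \tag{S.2}$$
Put $s=1-a_w(u^\circ)$ and $t=b_w(v^\circ)$. Then $N(w)>0$ exactly when $s<t$.

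Suppose $0<s<t<1$. For $x\in I=[s,t]$ write $\bar x=1-x$. From now on, $f,m_1,\kappa_1,e_1,E_1$ denote the quantities above for $\xi$, evaluated at $\bar x$. Likewise $g,m_2,\kappa_2,e_2,E_2$ denote those for $\zeta$, evaluated at $x$. Primes denote derivatives in $x$, so
$$f'=\kappa_1f,\qquad g'=-\kappa_2g,\qquad m_1'=-e_1-m_1/\bar x,\qquad m_2'=e_2+m_2/x. \tag{S.3}$$
Note that $\kappa_1$ is nonincreasing in $x$. Put $W=fg$ and $\Delta=m_1+m_2$. Dots denote derivatives at $\lambda=0$ along the line $w+\lambda z$.

Part (i) of the next lemma is known (13; 14), as are the formulas for quantile derivatives in its proof (20).

**Lemma S.1.2.** *(i) For $u,v<1/2$, the functions $w\mapsto a_w(u)$ and $w\mapsto b_w(v)$ are norms.*

*(ii) If $0<s<t<1$, then $\dot N=\int_IW\Delta$ and*
$$\ddot N=(1-s)(W\Delta^2)(s)+t\,(W\Delta^2)(t)+\int_IW\,\Gamma, \tag{S.4}$$
*where*
$$\Gamma=E_1+E_2-2\Delta(\bar xe_1+xe_2)+(\bar x\kappa_1+x\kappa_2-3)\Delta^2 .$$

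*Proof.* Differentiate $\mathbb E[(z^\top\zeta)^i\chi\{(w+\lambda z)^\top\zeta\}]$ for test functions $\chi$ and $i=0,1$, and do the same for $\xi$. This gives
$$\dot g=-(gm_2)',\qquad (gm_2)^{\cdot}=gE_2-(gm_2^2)',\qquad \dot f=(fm_1)',\qquad (fm_1)^{\cdot}=fE_1+(fm_1^2)' .$$

(i) Implicit differentiation of $b=b_w(v)>0$ gives $\dot b=m_2(b)$. The identities above give $\dot m_2=E_2-m_2m_2'$, so $\ddot b=E_2(b)\ge0$. Thus $b_w(v)$ is convex. It is also even, homogeneous, and positive for $w\neq0$. The same argument applies to $a_w(u)$.

(ii) We have $\dot s=-m_1(s)$, $\dot t=m_2(t)$ and
$$N=\int_s^t\{P(w^\top\xi>\bar x)-u^\circ\}\,g\,dx .$$
Differentiating and integrating by parts gives $\dot N=\int_IW\Delta$. Differentiating again,
$$\ddot N=(W\Delta m_1)(s)+(W\Delta m_2)(t)+\int_IW\big\{E_1+E_2+\Delta(\kappa_1m_1+\kappa_2m_2)+(m_1+\Delta)m_1'-(m_2+\Delta)m_2'\big\}.$$
Let $\chi=\bar xm_2-xm_1$, so that $m_1+\chi=\bar x\Delta$ and $m_2-\chi=x\Delta$. Add $\int_I(W\Delta\chi)'-[W\Delta\chi]_s^t=0$. The boundary terms become those in (S.4). The expression in braces becomes
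$$E_1+E_2+(\bar x\kappa_1+x\kappa_2-1)\Delta^2+2\Delta(\bar xm_1'-xm_2'),$$
which equals $\Gamma$ by (S.3). □

The integrand $\Gamma$ can be negative. The following Poincaré-type inequality controls its negative part on short intervals.

**Lemma S.1.3.** *Suppose $I\subset(0,1/2]$, and that some $x_*\in I$ and $L\ge1$ satisfy*
$$t\le Lx_*,\qquad g(s)\le Lg(x_*),\qquad f(t)\le Lf(x_*). \tag{S.5}$$
*Put $\bar e=e_1-\kappa_1\Delta$, $\ell=\int_IW$ and*
$$\mathcal E=(W\Delta^2)(s)+\int_IW\Big\{\frac{\bar e^2}{\kappa_1+1}+\frac{e_2^2}{\kappa_2+1/x}\Big\}.$$
*Then $\int_IW\Delta^2\le C_L\{(t-s)\mathcal E+\dot N^2/\ell\}$, where $C_L$ depends only on $L$.*

*Proof.* Write $\lesssim$ for an inequality up to a factor depending only on $L$. Since $\dot N=\int_IW\Delta$, the claim is homogeneous in $f$ and in $g$. So assume $f(x_*)=g(x_*)=1$. Then $f,g\le L$ on $I$.

Let $k=m_2(x_*)/x_*$ and $\omega=(m_2-kx)/\bar x$. By (S.3), $(m_2/x)'=e_2/x$. The Cauchy–Schwarz inequality gives
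$$\omega(x)^2\le4x^2\mathcal E\,\Big|\int_{x_*}^x\frac{\kappa_2(y)+1/y}{y^2W(y)}\,dy\Big|\lesssim\frac{\mathcal E}{W(x)}. \tag{S.6}$$
For the last step, note that $\kappa_2/g=(1/g)'$. Also, on the interval between $x$ and $x_*$ we have $y\ge x/L$ and $(\min f)(\min g)\ge W(x)/L$.

Put $D=\Delta/\bar x$. By (S.3), $(fD)'=f(k/\bar x^2+\omega'-\bar e/\bar x)$. Integrating from $s$ gives $D=kH+r$, where
$$H(x)=\frac1{f(x)}\int_s^x\frac{f(y)}{(1-y)^2}\,dy,\qquad f(x)r(x)=(fD)(s)+[f\omega]_s^x-\int_s^xf'\omega-\int_s^x\frac{f\bar e}{1-y}\,dy .$$
Each of the four terms in $f(x)r(x)$ is $\lesssim\{\mathcal Ef(x)/g(x)\}^{1/2}$ in absolute value:

- For the first two, use the definition of $\mathcal E$, (S.6), and the fact that $f/g$ is nondecreasing.
- For the third, use (S.6), the monotonicity of $g$, and $\int_s^xf'/\sqrt f\le2\sqrt{f(x)}$.
- For the fourth, use Cauchy–Schwarz and $\int_s^xf(\kappa_1+1)/g\le2f(x)/g(x)$.

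Hence $Wr^2\lesssim\mathcal E$ on $I$.

It remains to bound $kH$. Let $F(x)=\int_s^xf$, so that $F/f\le H\le4F/f$. Since $F$ is log-concave, $F/f$ is nondecreasing, and its slope is at most $1$. Also $F(x_*)\le\ell$. Therefore $F/f\le\ell+(x-x_*)_+$.

On $[x_*,t]$, the log-concave function $g$ starts at $1$ and has mass at most $\ell$. Comparison with the exponential function of the same mass and initial value gives $\int_{x_*}^t(x-x_*)^2g\le2\ell^3$. Thus $\int_IWH^2\lesssim\ell^3$.

In the other direction, $f,g\ge W/L$, so
$$\int_IW\bar xH\ge\frac12\iint_{s<y<x<t}f(y)g(x)\,dy\,dx\ge\frac{\ell^2}{4L^2}.$$
Since $\dot N=\int_IW\bar x(kH+r)$, we obtain $|k|\ell^2\lesssim|\dot N|+\{\ell(t-s)\mathcal E\}^{1/2}$. Finally,
$$\int_IW\Delta^2\lesssim k^2\ell^3+(t-s)\mathcal E\lesssim\dot N^2/\ell+(t-s)\mathcal E .\qquad\square$$

**Lemma S.1.4.** *There are universal constants $\eta>0$, $M>1$ and $C$ with the following property. Suppose $I\subset(0,1/2]$, $t-s\le\eta$, and one of these conditions holds:*

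*(a) $P(w^\top\zeta>t)\ge1/4$;*

*(b) $t\le Ms$;*

*(c) $P(w^\top\zeta>s/M)\le1/4$.*

*Then $\ddot N\ge-C\dot N^2/\ell$ for every direction $z$.*

*Proof.* Put $\tilde\kappa_1=\kappa_1+C_0/\bar x$ and $\tilde\kappa_2=\kappa_2+C_0/x$. Lemma S.1.1 gives $E_i\ge e_i^2/\tilde\kappa_i$. Completing squares and using $x\le1/2\le\bar x$,
$$E_1-2\bar x\Delta e_1+\bar x\kappa_1\Delta^2\ge\frac{(e_1-\bar x\tilde\kappa_1\Delta)^2}{\tilde\kappa_1}+\Big(\frac{x\kappa_1}2-C_0\Big)\Delta^2,$$
$$E_2-2x\Delta e_2+x\kappa_2\Delta^2\ge\frac{e_2^2}{3\tilde\kappa_2}+\Big(x\kappa_2-\frac32x^2\tilde\kappa_2\Big)\Delta^2\ge\frac{e_2^2}{3\tilde\kappa_2}+\Big(\frac{x\kappa_2}4-C_0\Big)\Delta^2 .$$
With $C_1=12+8C_0$, this yields
$$\Gamma\ge\frac{(e_1-\bar x\tilde\kappa_1\Delta)^2}{\tilde\kappa_1}+\frac{e_2^2}{3\tilde\kappa_2}+\frac{x(\kappa_1+\kappa_2)-C_1}4\Delta^2. \tag{S.7}$$
If $x(\kappa_1+\kappa_2)\ge C_1$ throughout $I$, then $\ddot N\ge0$ and we are done. Otherwise choose $y\in I$ with $\kappa_1(y)+\kappa_2(y)<C_1/y$. Set $M=3e^{C_1}$. We check (S.5) with a universal $L$.

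*Case (a).* The hazard rate of $w^\top\zeta$ is nondecreasing, so $g(t)\ge2g(0)P(w^\top\zeta>t)\ge g(s)/2$. Take $x_*=t$ and $L=2$.

*Case (b).* We have $\kappa_2\le C_1/y$ on $[s,y]$ and $\kappa_1\le C_1/y$ on $[y,t]$. Take $x_*=y$ and $L=e^{C_1M}$.

*Case (c).* This case cannot occur. Indeed, $1/2\ge yg(y)\ge sg(0)e^{-C_1}$, so (c) would give $1/4\le P(0<w^\top\zeta\le s/M)\le sg(0)/M\le1/6$.

Now $\bar e=(e_1-\bar x\tilde\kappa_1\Delta)+(C_0-x\kappa_1)\Delta$. Moreover $\tilde\kappa_1\le2C_0(\kappa_1+1)$ and $(C_0-x\kappa_1)^2/(\kappa_1+1)\le2C_0^2+2x\kappa_1$. Hence (S.4), (S.7) and Lemma S.1.3 give
$$\ddot N\ge c\,\mathcal E-C\int_IW\Delta^2\ge(c-CC_L\eta)\,\mathcal E-CC_L\dot N^2/\ell .$$
Choose $\eta\le c/(CC_L)$. □

The last lemma is standard; the smoothing argument is from (21).

**Lemma S.1.5.** *Let $\psi$ be convex and $\Lambda$-Lipschitz on $\mathbb R^d$, with $\Lambda\ge1$, and let $0<\varepsilon'<1/2$. Suppose $\psi$ can be evaluated within $\delta'\le(\varepsilon'/d\Lambda)^C$ on the ball of radius $2$. Then $(d\Lambda/\varepsilon')^C$ evaluations and operations suffice to minimize $\psi$ on the unit ball within $\varepsilon'$, with probability at least $0.99$.*

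*Proof.* The average of $\psi$ over balls of radius $r\le1$ is convex and within $\Lambda r$ of $\psi$. Its gradient at $w$ is the mean of $d\{\psi(w+r\omega)-\psi(w-r\omega)\}\omega/(2r)$, where $\omega$ is uniform on the unit sphere. This vector has norm at most $d\Lambda$, and inexact evaluation changes it by at most $d\delta'/r$. Averaged projected stochastic gradient descent with $K$ steps therefore has expected error $O(\Lambda r+d\delta'/r+d\Lambda/\sqrt K)$. Choose $r$ and $K$ accordingly and apply Markov's inequality. □

## S.2 Proof of Theorem 4.1

*Construction.* If $h_{w^*}<1$ on all of $R$, replace $w^*$ by the larger multiple for which $\max_Rh_{w^*}=1$. This leaves $S(w^*)$ unchanged, and the conclusion for the multiple implies the conclusion for $w^*$. So we may assume that $h_{w^*}=1$ somewhere on $R$.

For $0<x<1$ put
$$u(x)=P(w^{*\top}\xi>1-x),\qquad v(x)=P(w^{*\top}\zeta>x).$$
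This curve is the set $\{h_{w^*}=1\}$ in $(0,1/2)^2$. The function $u$ is strictly increasing and $v$ is strictly decreasing. The curve therefore lies in $R$ exactly for $x$ in a closed interval $[x_0,x_J]\subset(0,1)$.

Within this interval, let $x_A$ be the smallest point with $v\le1/4$, and let $x_B$ be the largest point with $u\le1/4$. Take as nodes the two endpoints, together with those of the following points that exist and lie between them:
$$\text{the multiples of }\eta,\qquad \tfrac12,\qquad x_A,\qquad Mx_A,\qquad x_B,\qquad 1-M(1-x_B).$$
List the distinct nodes as $x_0<\dots<x_J$. Then $J\le J_0:=\lceil1/\eta\rceil+6$. Put $u_j=u(x_j)$ and $v_j=v(x_j)$. Let $\nu_j$ be the fraction of $R_j$ on which $h_{w^*}>1$.

The set
$$\mathcal K=\{w:\ a_w(u_j)\le1-x_j\ \text{ and }\ b_w(v_j)\le x_j\ \text{ for all }j\}$$
contains $w^*$, and it is convex by Lemma S.1.2(i). For $w\in\mathcal K$, we have $h_w\le1$ on every quadrant $O_j=\{u\ge u_j,\ v\ge v_j\}$. Hence the area of $\{h_w>1\}\cap R_j$ equals the trimmed area $N_j(w)$ of (S.2) with $(u^\circ,v^\circ)=(u_{j-1},v_j)$. It follows that
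$$\{\rho_T\le1\}=\{w\in\mathcal K:\ N_j(w)\le N_j(w^*)\ \text{ for all }j\}. \tag{S.8}$$

*Proof of (i).* It suffices to show that each $N_j$ is quasi-convex on $\mathcal K$. Let $w\in\mathcal K$ with $N_j(w)>0$. Its interval $I=[1-a_w(u_{j-1}),\,b_w(v_j)]$ lies in $[x_{j-1},x_j]$, so it has length at most $\eta$. Suppose first that $x_j\le1/2$. Then one of the conditions of Lemma S.1.4 holds:

- If $x_A$ does not exist or $x_j\le x_A$, then $v_j\ge1/4$, which is (a).
- If $x_A\le x_{j-1}<x_j\le Mx_A$, then (b) holds.
- If $x_{j-1}\ge Mx_A$, the constraint at the node $x_A$ gives $P(w^\top\zeta>s/M)\le v(x_A)\le1/4$, which is (c).

If instead $x_{j-1}\ge1/2$, exchange $\xi$ with $\zeta$ and $x$ with $1-x$, and use $x_B$. In all cases $\ddot N_j\ge-C\dot N_j^2/\ell$.

Suppose that on some segment in $\mathcal K$, the maximum of the continuous function $N_j$ exceeds both endpoint values. Consider the first point where the maximum is attained. Near this point $N_j>0$ and $\ell$ is bounded below, so $\exp(C'N_j)$ is convex along the segment for a large $C'$. A convex function with an interior maximum is locally constant, which contradicts the choice of the first point.

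Thus the set (S.8) is convex and contains $w^*$. Since $\rho_T$ is even, homogeneous and positive off the origin, it is a norm.

*Proof of (ii).* We first show that the quadrants $O_j$ and the cells $R_j$ cover $S(w^*)$. Let $(u,v)\in S(w^*)$ and put $x=b_{w^*}(v)$. Then $v(x)=v$ and $u(x)\le u$.

- If $x\in[x_0,x_J]$, the point lies in some $R_j$ or $O_j$.
- The case $x>x_J$ is impossible, because $u_J<u(x)\le u$ would put $(u(x),v)$ in $R$.
- If $x<x_0$, then $v_0<v$. The curve must then enter $R$ through the side where $u$ is smallest. So $u_0\le u$, and the point lies in $O_0$.

Up to null sets, the cells are disjoint from one another and from the quadrants. If $\rho_T(w)\le1$, then $S(w)$ contains every $O_j\cap R$, and by (S.8) it has at least as much area as $S(w^*)$ in every cell. This proves (ii). ∎

## S.3 Proof of Theorem 4.2

It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$, and then rescale $\varepsilon$. Assume first that $\alpha,\beta\le1/2$.

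*Preprocessing.* Log-concave laws have universally bounded kurtosis in every direction. By Chebyshev's inequality, a pilot sample of size $Cd^2$ therefore gives the normalization in Step 1 with probability $0.99$.

If $F$ and $G$ are the distribution functions of the two scores, then
$$U=\int(\alpha-F)_+\,d(G-1+\beta)_+ . \tag{S.9}$$
This expression is $1$-Lipschitz in each of $F$ and $G$ for the supremum norm.

For a unit vector $w$, one of the two scores has variance at least $1/4$, and hence density at most $2$. By the symmetry between the groups, assume that it is $w^\top\mathbf Y$. The added noise changes $F$ by at most $\varepsilon$ in $L^1$, and changes $G$ by at most $2\varepsilon$ uniformly. By (S.9), it changes $U(w)$ by at most $4\varepsilon$. From now on we work with the noisy populations, which satisfy Assumption 4.2.

*Sampling error.* By the Vapnik–Chervonenkis inequality, with probability $0.98$ all half-space probabilities and both means are estimated within $C\sqrt{d/n}$. By (S.9), the same bound holds for $U(w)$, uniformly in $w$. It therefore suffices to show that one candidate in Step 4 is $O(\varepsilon)$-optimal.

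For a unit $w$ and $u\le1/2$, monotonicity of the hazard rate shows that the density of $w^\top\xi$ at $a_w(u)$ is at least $cu$. Hence $a_w$ and $b_w$ are $(C/\varepsilon)$-Lipschitz on $[\varepsilon/4,1-\varepsilon/4]$. On $[\varepsilon/2,1/2]$ they are estimated within $C\varepsilon^{-1}\sqrt{d/n}$, uniformly over unit vectors $w$.

*Reduction to one template.* If $\|\mu\|>\varepsilon^{-1/2}$, Chebyshev's inequality gives $U(\hat\mu)\ge\alpha\beta-C\varepsilon$. If $\sup U\le2\varepsilon$, every candidate is good enough. Exclude both cases.

Let $w^\circ$ be a unit maximizer of $U$, and put $\gamma=w^{\circ\top}\mu$. By (2.1),
$$2\varepsilon<U(w^\circ)\le P\{0<w^{\circ\top}(\xi+\zeta)\le\gamma\},$$
so $\gamma\ge c\varepsilon$. Apply Theorem 4.1 with $w^*=w^\circ/\gamma$ and $R=[\varepsilon,\alpha-\varepsilon]\times[\varepsilon,\beta-\varepsilon]$. Here $|S(w^*)|\ge U(w^\circ)-2\varepsilon>0$. For the resulting template $T$, the function
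$$\psi(w)=\rho_T(w)-(1+\varepsilon)w^\top\mu$$
is convex, and $\psi(w^\circ)\le-\varepsilon\gamma\le-c\varepsilon^2$.

Suppose $\psi(w)<0$. Then $w^\top\mu>0$, and Theorem 4.1(ii) shows that $h_w\le(1+\varepsilon)w^\top\mu$ on a subset of $R$ of area at least $U(w^\circ)-2\varepsilon$. The variable $w^\top(\xi+\zeta)$ is symmetric and unimodal, so it falls between $w^\top\mu$ and $(1+\varepsilon)w^\top\mu$ with probability at most $\varepsilon$. Therefore
$$\psi(w)<0\ \Longrightarrow\ U(w)\ge U(w^\circ)-3\varepsilon. \tag{S.10}$$

*Rounding.* We have $\|w^*\|\ge\varepsilon^{1/2}$, and the added noise bounds the density of $w^{*\top}\zeta$ by $1/(\varepsilon\|w^*\|)$. Since $v_j\le1/2-\varepsilon$, this gives $x_j\ge b_{w^*}(v_j)\ge\varepsilon^3$. Similarly $1-x_j\ge\varepsilon^3$. The norm $\rho_T$ is thus at most $\varepsilon^{-C}$ on the unit ball, and $\psi$ is $\varepsilon^{-C}$-Lipschitz.

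Round the entries of $T$ to multiples of $\delta$, obtaining a template $T'$. Let $\|w\|\le2$. Moving the nodes changes each term of (3.1) by at most $\varepsilon^{-C}\delta$.

To handle the levels, parametrize a cell by the unit square. Then $h_w$ becomes a $\Lambda$-Lipschitz function with $\Lambda=C/\varepsilon$. For $r<r'$ in its range, the set $\{r<h_w<r'\}$ has area at least $c\{(r'-r)/\Lambda\}^2$. Moving a level by $\delta$ therefore moves the quantile by at most $C\Lambda\sqrt\delta$.

Consequently, on the ball of radius $2$,
$$\big|\hat\rho_{T'}(w)-(1+\varepsilon)w^\top\hat\mu-\psi(w)\big|\le\varepsilon^{-C}\big(\sqrt\delta+\sqrt{d/n}\big).$$
For polynomial $n$ and $1/\delta$, the run for $T'$ in Step 3 is thus a run of Lemma S.1.5 on the convex function $\psi$. With probability $0.99$ it returns $w$ with $\psi(w)<0$, and (S.10) applies.

Every other run is stopped after the same number of steps, so convexity is not needed for the other templates. There are $O(\delta^{-4J_0-3})$ templates. Each evaluation of $\hat\rho_T$ requires sorting the projections and $O(n^2)$ weighted sums. The total cost is polynomial in $d/\varepsilon$.

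*The full AUC.* Here $U(w)=P\{w^\top(\xi+\zeta)\le w^\top\mu\}$. If $\sup U\le1/2+\varepsilon$, one of $\pm\hat\mu$ is good enough. Otherwise put $u=\max(\varepsilon,1-\sup U)$, and replace $\rho_T(w)$ by the upper $u$-quantile of $w^\top(\xi+\zeta)$. This is a norm by Lemma S.1.2(i), and it is estimated from the differences $\mathbf X_i-\mathbf Y_i$. The argument above applies with a search over the single parameter $u$. ∎

## S.4 Proof of Theorem 4.3

In this section constants may depend on $(p_0,q_0)$. Replacing $(\mathbf X,\mathbf Y)$ by $(-\mathbf Y,-\mathbf X)$ exchanges $\alpha$ and $\beta$. We may therefore assume $\alpha>1/2$ and $\beta<1$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Take $\mathbf Y\sim N(0,\sigma^2I)$ and $G(x)=\Phi(x/\sigma)$. Put $s=G^{-1}(1-\beta)$ and $t=\Phi^{-1}(\alpha)\in(0,\infty]$. Choose $\sigma$ small enough that $|s|<t$. For a unit $w$,
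$$U(w)=\int_s^\infty(\alpha-F_w)_+\,dG,$$
where $F_w$ is the distribution function of $w^\top\mathbf X$. Let $U_0$ be the value when $F_w=\Phi$.

*A univariate perturbation.* Suppose $F_w$ has density $\varphi+h$ with $h$ even. Then $\Phi-F_w$ is odd, and
$$U(w)-U_0\ge\int_s^t(\Phi-F_w)\,dG=\int_{|s|}^t(\Phi-F_w)\,dG=\int h\psi, \tag{S.11}$$
where $\psi(y)=\frac12[G\{\min(|y|,t)\}-G(|s|)]_+$. The derivative $\psi'$ has a positive jump at $|s|$, and $\psi''$ is bounded on either side of that point near it.

Let $B=|s|+1$, and let $\Psi$ be even with $\Psi''=\psi$. For $k\ge1$, let $D_k$ be the distance in $L^1[-B,B]$ from $\Psi$ to the polynomials of degree at most $k+2$. We claim that
$$D_k\ge ck^{-40}. \tag{S.12}$$
A best approximation $P$ has bounded $L^1$ norm. The Nikolskii and Markov inequalities state that $\|P\|_\infty\le Ck^2\|P\|_1$ and $\|P'\|_\infty\le Ck^2\|P\|_\infty$. They give $\|P^{(4)}\|_\infty\le Ck^{10}$.

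Let $\chi_r$ be a fixed smooth bump, rescaled to radius $r$, centered at $|s|$ and equal to $1$ there. For small $r$, integration by parts gives
$$Cr^{-4}D_k\ge\int(\Psi-P)\chi_r^{(4)}\ge c-Crk^{10}.$$
Taking $r$ to be a small multiple of $k^{-10}$ proves (S.12).

By $L^1$–$L^\infty$ duality, there is a function $\omega$ on $[-B,B]$ with $|\omega|\le1$ that is orthogonal to all polynomials of degree at most $k+2$ and satisfies $\int\Psi\omega=D_k$. By symmetrizing, we may take $\omega$ even. Define $h$ by $h''=c_0\omega$ and $h(-B)=h'(-B)=0$. Then $h$ and $h'$ also vanish at $B$, and we extend $h$ by zero.

The function $h$ is even, is orthogonal to all polynomials of degree at most $k$, and satisfies $\int h\psi=c_0D_k$. For a small $c_0$ independent of $k$, the function $\varphi+h$ is a log-concave density, and $\varrho=h/\varphi$ satisfies $|\varrho|\le1$. By (S.12), we can take $k=\lfloor c\,\varepsilon^{-1/40}\rfloor$ with $\int h\psi\ge2\varepsilon$.

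*Hiding the perturbation.* For a unit vector $\theta$, let $\mathbf X$ have density $1+\varrho(\theta^\top x)$ with respect to $N(0,I)$. This law is symmetric and log-concave. By (S.11), $U(\theta)\ge U_0+2\varepsilon$.

The Hermite coefficients of $\varrho$ vanish through degree $k$. Hence, for $Z\sim N(0,I)$, a unit vector $w$, and any function $\chi$ with $|\chi|\le1$,
$$\big|\mathbb E\,\chi(w^\top Z)\varrho(\theta^\top Z)\big|\le|w^\top\theta|^{k+1}. \tag{S.13}$$
An $\varepsilon$-optimal unit vector $w$ has $U(w)\ge U_0+\varepsilon$, so $\sup|F_w-\Phi|\ge\varepsilon$. By (S.13), $|w^\top\theta|\ge\varepsilon^{1/(k+1)}\ge0.9$ when $\varepsilon$ is small.

Choose a set $\Theta$ of at least $e^{c\sqrt d}$ unit vectors whose pairwise inner products are at most $d^{-1/4}\le1/2$ in absolute value. Independent uniform vectors have this property with positive probability. Any given $w$ is then $\varepsilon$-optimal for at most one $\theta\in\Theta$.

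*Counting queries.* Put $\gamma=d^{-(k+1)/4}$. At least one query is needed, so the theorem holds if $\tau^2<2\gamma$. Assume $\tau^2\ge2\gamma$.

Suppose a query differs by more than $\tau$ from its value under $\mathbf X\sim N(0,I)$ for $K$ of the vectors in $\Theta$. Sum the corresponding functions $\varrho(\theta^\top Z)$ with the signs of these differences. The Cauchy–Schwarz inequality and (S.13) give $K^2\tau^2\le K+K^2\gamma$. Hence $K\le2/\tau^2$.

Let the oracle return the value under $N(0,I)$ whenever the tolerance permits. Fix the algorithm's random seed. The algorithm then receives the same answers, and returns the same vector, for all but $2n_q/\tau^2$ members of $\Theta$. It therefore succeeds for at most $2n_q/\tau^2+1$ of them. Averaging over the seed gives $2n_q/\tau^2+1\ge\#\Theta/2$, which completes the proof. ∎
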